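\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\ind}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\roadmap}[1]{\par\medskip\noindent
 \fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule}{#1}}\par\medskip}

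\title{\textbf{A converse majorizing-measure theorem\\
for martingales indexed by a tree}\\[.3em]
\large From fixed measures to predictable weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a family of predictable Gaussian sums be indexed by the vertices of a fixed
finite tree. The square functions of the edge increments generate a random path
metric $\rho$. We determine, up to numerical constants, all functions of $\rho$
that bound the maximal oscillation in $L^p$. In a $(2,D)$-smooth Banach space we
prove
\[
 \Big\|\max_j\osc_Tf_j\Big\|_{L^p}
 \le CD\norm{\G_w+\sqrt p\,\Delta_\rho}_{L^p},\qquad p\ge1,
\]
where $\Delta_\rho$ is the diameter and $\G_w$ is a majorizing functional whose
weights $w$ may be chosen while the square functions grow. The main result is
the converse. If a function of $\rho$ gives an $L^p$ bound for all real
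families, then it dominates $c(\G_w+\sqrt p\,\Delta_\rho)$ on every outcome, for
one nonanticipating choice of weights. On a star, this describes all bounds for
a maximum of such sums in terms of their individual square functions, and we
compute the smallest symmetric one. We also find the cost of optimizing a
majorizing measure after $\rho$ has been observed. For $p=1$ and $n$ vertices,
it is of order $\log\log n$ on a star and $(\log n)^{1/3}$ on the worst tree.
\end{abstract}

\tableofcontents

\section*{Reading guide}
The main theorem is stated in Section~\ref{sec:setting}. Its lower bound is
proved in Sections~\ref{sec:input} and~\ref{sec:minimax}, and its upper bound in
Section~\ref{sec:upper}. Sections~\ref{sec:star} and~\ref{sec:terminal} contain
the explicit sharp estimates. The appendix tests two simpler ways of choosing
weights.

\begin{center}
\small
\begin{tabular}{@{}p{.2\textwidth}p{.72\textwidth}@{}}
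\toprule
Symbol & Meaning\\
\midrule
$T$; $E$; $P(t)$ & Vertices; edges; the edges between the root and $t$.\\
$a_j(e)$; $a=a_N$ & Square function of an edge after $j$ steps; the terminal vector.\\
$\rho$; $\Delta_\rho$ & Path metric with edge lengths $a$; its diameter.\\
$w_e(r)$; $\G_w$ & Weight of edge $e$ at level $r$; the resulting functional.\\
$c$, $C$; $\asymp$ & Positive numerical constants; equality up to such constants.\\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction: from one bound to all bounds}

For an indexed family of martingales, let $d(t,u)$ be the predictable square
function of the difference of the members $t$ and $u$. Bednorz and {\L}ochowski
\cite[Theorem~2.4]{BL} proved that predictable Gaussian sums in a $(2,D)$-smooth
space satisfy
\begin{equation}\label{eq:BL}
 \Big\|\max_j\osc_Tf_j\Big\|_{L^p}
 \le CD\norm{\Gamma_\mu(d)+\sqrt p\,\Delta_d}_{L^p},
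\end{equation}
where $\Delta_d$ is the diameter and
\[
 \Gamma_\mu(d)=\max_{t\in T}\int_0^{\Delta_d}
 \sqrt{\log\frac e{\mu(B_d(t,r))}}\,dr .
\]
The metric is random, while the probability measure $\mu$ is prescribed. Their
Appendix~A shows that \eqref{eq:BL} becomes false if $\mu$ is optimized after $d$
has been seen.

This leaves a range of possible improvements. A prescribed measure may waste
nearly all of its mass, and a terminal measure uses too much information. Which
functions of the realized geometry can stand on the right of \eqref{eq:BL}?

We answer this question when the geometry is read along the edges of a fixed
tree. The simplest case is a star. There the data are the individual square
functions of finitely many martingales, and the path metric is the one used for
stochastic convolutions in \cite[Section~8.2]{BL}. The answer is the following
principle:
\begin{center}
\emph{Mass can be assigned as the distances appear, and no other improvement is
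possible.}
\end{center}

\subsection{Historical background}

For Gaussian processes, the upper bounds of Dudley \cite{Dudley} and Fernique
\cite{Fernique} were completed by Talagrand's converse \cite{Tal87}: some
majorizing measure always gives the right order. Chu and Raginsky \cite{CR}
describe this theory in terms of codes. Recent proofs of the converse by Liu
\cite{Liu} and Zadik \cite{Zadik} draw a hidden index at random and study the
information carried about it. We borrow that point of view. In all these works
the metric is deterministic.

For martingales, Nishiyama \cite{Nish} and van der Vaart and van Zanten
\cite{VZ} control the quadratic variations by a random multiple of a prescribed
metric. Block, Dagan and Rakhlin \cite{BDR} use a fixed measure and
path-dependent balls to bound sequential Rademacher complexity. They obtain tight
worst-case estimates under additional assumptions on the function class.

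Apart from \cite{BL}, the closest result is due to Cox and van Winden
\cite{CvW}, whose argument is related to extrapolation work of Geiss
\cite{Geiss}. They bound a supremum of stochastic convolutions with square
functions $a(k)$ by the $L^p$ norm of
\begin{equation}\label{eq:CvW}
 \sup_k\sqrt{p+\log k}\;a(k).
\end{equation}
This is recovered in \cite[Corollary~6.1 and Section~8.2]{BL}. Independent
Gaussian variables show that \eqref{eq:CvW} is sharp when $a$ is deterministic
and decreasing. That test does not decide what the best bound is for random $a$.

Two further ideas are taken from elsewhere. Exchanging an online strategy with
the law of its input is standard in learning theory; see \cite{AABR}. Our upper
bound integrates an exponential moment against the weights and then applies
Jensen's inequality, following \cite{Bednorz,BL}.

\subsection{The contribution of this paper}

Theorem~\ref{thm:main} gives an inequality with predictable weights on any fixed
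finite tree. It also shows that every $L^p$ bound by a function of the realized
path metric follows from this inequality, with a numerical loss in the constant.
The competing function need not be monotone, homogeneous or continuous.

Theorem~\ref{thm:star} identifies the smallest symmetric substitute for
\eqref{eq:CvW}. It is an entropy integral, and it can be much larger than
\eqref{eq:CvW} evaluated at the decreasing rearrangement of $a$.

Theorem~\ref{thm:terminal} determines the factor that must be inserted in
\eqref{eq:BL} when $d$ is replaced by the path metric and $\mu$ is optimized for
each outcome. For $p=1$ and large $n=|T|$, the orders are as follows.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Geometry & Cost of terminal optimization\\
\midrule
Path metric of a star & $\log\log n$\\
Path metric of the worst tree & $(\log n)^{1/3}$\\
The metric $d$ itself & $(\log n)^{1/2}$\\
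\bottomrule
\end{tabular}
\end{center}
The last line follows from \cite[Appendix~A]{BL} and from \eqref{eq:BL} with the
uniform measure. The first two are proved here, together with their dependence
on $p$.

\section{Setting, notation and the main theorem}\label{sec:setting}

\subsection{Square functions along the edges}

Let $T$ be the vertex set of a tree with root $o$, edge set $E$ and
$2\le n=|T|<\infty$. An edge $e$ has endpoints $e^-$ and $e^+$, of which $e^-$ is
nearer to the root. The set of edges joining $o$ to $t$ is $P(t)$.

We use the model of \cite{BL}. The real separable Banach space $X$ is
$(2,D)$-smooth:
\[
 \norm{x+y}^2+\norm{x-y}^2\le2\norm x^2+2D^2\norm y^2 .
\]
A \emph{family} is a process
\[
 f_j(t)=\sum_{i\le j}A_i(t)\gamma_i,\qquad 0\le j\le N,\quad t\in T,
\]
on a filtered probability space. Here $\gamma_i$ is an $\F_i$-measurable standard
Gaussian vector in $\R^{m_i}$, independent of $\F_{i-1}$, and the linear map
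$A_i(t):\R^{m_i}\to X$ is $\F_{i-1}$-measurable. The probability space, $N$ and
the $m_i$ are arbitrary. The family is \emph{real} if $X=\R$. We write
$\osc_Tf_j=\max_{t,u}\norm{f_j(t)-f_j(u)}$, and
$\norm A_\gamma^2=\E\norm{Ag}^2$ for a standard Gaussian vector $g$.

\begin{definition}[The realized path metric]
Put
\[
 a_j(e)=\Big(\sum_{i\le j}\norm{A_i(e^+)-A_i(e^-)}_\gamma^2\Big)^{1/2},
 \qquad
 \rho_j(t,u)=\sum_{e\in P(t)\triangle P(u)}a_j(e).
\]
We write $a=a_N$ and $\rho=\rho_N$. The diameter of $T$ for this pseudometric is
$\Delta_\rho$.
\end{definition}

The vector $a_j$ is $\F_{j-1}$-measurable and nondecreasing in $j$. Functions of
$\rho$ and functions of $a$ are the same thing. The metric $d$ in \eqref{eq:BL}
satisfies $d\le\rho$, with equality on edges.

\subsection{Predictable weights}

\begin{definition}[The weighted functional]
Positive random functions $w_e(r)$, for $e\in E$ and $r>0$, are
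\emph{predictable weights} if $w_e(r)\ind_{\{r\le a_j(e)\}}$ is
$\F_{j-1}\otimes\mathrm{Borel}$ measurable in $(\omega,r)$ for $1\le j\le N$.
With $\psi(w)=\sqrt{\log(1+1/w)}$, set
\begin{equation}\label{eq:G}
 \G_w=\max_{t\in T}\sum_{e\in P(t)}\int_0^{a(e)}\psi(w_e(r))\,dr
      +\sum_{e\in E}\int_0^{a(e)}w_e(r)\,dr .
\end{equation}
We call the two summands the \emph{path term} and the \emph{mass term}.
\end{definition}

Thus a weight has to be decided by the time its edge reaches the corresponding
length. If $w_e(r)$ is the mass of the subtree below $e$ under a fixed
probability measure $\mu$, the mass term equals
$\int\rho(o,t)\,d\mu(t)\le\Delta_\rho$. For general weights, the mass term takes
over the role of the normalization of $\mu$.

The function $\psi$ is decreasing and convex. Indeed,
$\psi(w)^2=\int_0^1(w+s)^{-1}ds$ is log-convex, and hence so is $\psi$.

A \emph{rule} is a deterministic measurable prescription that, for each $j$,
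computes the values $w_e(r)$ with $r\le a_j(e)$ from $a_1,\dots,a_j$, without
revising earlier values. A rule supplies predictable weights to every family.

\begin{theorem}[All bounds in the realized path metric]\label{thm:main}
Fix a finite tree and $1\le p<\infty$.
\begin{enumerate}
\item[(a)] For every family and all predictable weights,
\begin{equation}\label{eq:upper}
 \Big\|\max_j\osc_Tf_j\Big\|_{L^p}
 \le CD\norm{\G_w+\sqrt p\,\Delta_\rho}_{L^p}.
\end{equation}
\item[(b)] Let $\Phi:[0,\infty)^E\to[0,\infty]$ be a Borel function such that
\begin{equation}\label{eq:valid}
 \norm{\osc_Tf_N}_{L^p}\le\norm{\Phi(a)}_{L^p}
\end{equation}
for every real family. Then there is a rule such that, for every family and every
outcome,
\begin{equation}\label{eq:converse}
 \G_w+\sqrt p\,\Delta_\rho\le C\Phi(a).
\end{equation}
\end{enumerate}
The constant $C$ is numerical. In particular, it depends on neither the tree nor
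$p$.
\end{theorem}

Together, the two parts transfer any scalar inequality \eqref{eq:valid} to every
$(2,D)$-smooth space at the price $CD$. Part (b) also restricts improvements of
\eqref{eq:BL} itself. If its right-hand side can be replaced by
$\norm{\Psi(d)}_{L^p}$ for a nondecreasing Borel functional $\Psi$ of
pseudometrics, then $\Phi(a)=\Psi(\rho)$ satisfies \eqref{eq:valid} for every
tree on $T$.

\roadmap{\textbf{Plan of the proof.}
Section~\ref{sec:input} starts from randomly growing edge lengths and a hidden
vertex, and builds a family that is large at that vertex. Its size is measured by
conditional probabilities. Section~\ref{sec:minimax} uses these probabilities as
weights, and removes the randomness by minimax. Section~\ref{sec:upper} proves
that all predictable weights are admissible.}

\section{The probabilistic input: martingales aimed at a hidden vertex}
\label{sec:input}

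\subsection{One event and one unit of energy}

Let $B$ be a real Brownian motion with completed natural filtration $(\B_s)$. An
integrand is \emph{elementary} if it is bounded, predictable and constant in time
on the intervals of a finite deterministic grid.

The next lemma is a variant of the familiar reverse estimates for nonnegative
martingales; compare Gundy \cite{Gundy}. It holds however the event is revealed,
so it can be used for all edges in one filtration.

\begin{lemma}[Correlation with a rare event]\label{lem:event}
Let $0\le u<v$, $A\in\B_v$ and $G\in\B_u$, with $\Pp(G)>0$. Suppose that
$\Pp(A\mid\B_u)$ equals a constant $q>0$ on $G$. For every $\varepsilon>0$ there is
an elementary $h$, vanishing outside $G\times(u,v]$, such that
$\int h^2\,ds\le1$ and
\[
 \E\Big[\ind_A\int h\,dB\;\Big|\;G\Big]
 \ge q\Big(\sqrt{\log(1/q)}-1\Big)-\varepsilon .
\]
\end{lemma}

\begin{proof}
We work under $\Pp(\cdot\mid G)$ on the time interval $[u,v]$. If $q=1$, take
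$h=0$. Otherwise put $m=\log(1/q)>0$. By martingale representation,
$\pi_s=\Pp(A\mid\B_s)$ has the form
\[
 \pi_s=q\exp\big(M_s-\tfrac12\langle M\rangle_s\big),
 \qquad M_s=\int_u^s\theta\,dB,
\]
until it reaches zero. It can reach zero only when $\langle M\rangle$ becomes
infinite. Hence $\pi$ is positive up to and including the time
\[
 \zeta=v\wedge\inf\{s:\langle M\rangle_s=m\}.
\]

The measure $\Q=\Pp(\cdot\mid A\cap G)$ has density $\pi_\zeta/q$ on $\B_\zeta$.
By Girsanov's theorem, $\widetilde M=M-\langle M\rangle$, stopped at $\zeta$, is a
$\Q$-martingale with the same bounded bracket as $M$. Therefore
\[
 x:=\E_\Q M_\zeta=\E_\Q\langle M\rangle_\zeta=\E_\Q\widetilde M_\zeta^2 .
\]
If $\langle M\rangle_\zeta<m$, then $\zeta=v$. Since $\pi_v=\ind_A$ is then
positive, it equals $1$, and so
$\widetilde M_\zeta=m-\frac12\langle M\rangle_\zeta>m/2$. Markov's inequality
gives
\[
 1\le\Q\{\langle M\rangle_\zeta=m\}+\Q\{\widetilde M_\zeta>m/2\}
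  \le\frac xm+\frac{4x}{m^2}.
\]
The integrand $h=m^{-1/2}\theta\ind_G\ind_{(u,\zeta]}$ has energy at most one, and
\[
 \E\Big[\ind_A\int h\,dB\;\Big|\;G\Big]
 =\frac{qx}{\sqrt m}\ge\frac{q\,m^{3/2}}{m+4}\ge q(\sqrt m-1).
\]

It remains to make $h$ elementary. Choose elementary $h_k\to h$ in
$L^2(\Pp\otimes ds)$, vanishing outside $G\times(u,v]$. On the first grid interval
where the accumulated energy of $h_k$ would exceed one, scale its value down so
that the energy reaches exactly one. Set it to zero afterwards. The resulting
$h_k'$ is elementary and equals $h_k$ times a factor in $[0,1]$. Consequently,
\[
 \int(h_k-h_k')^2\,ds\le\int\big(h_k^2-h_k'^2\big)\,ds
 =\Big(\int h_k^2\,ds-1\Big)_+ .
\]
The right-hand side tends to zero in $L^1$. By It\^o's isometry, $h_k'$ has the
required properties for large $k$.
\end{proof}

\subsection{Realizing prescribed edge lengths}

A \emph{history} is a finite sequence
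$0=\alpha_0\le\alpha_1\le\dots\le\alpha_m$ in $[0,\infty)^E$, ordered
coordinatewise. Its increments are $\dot\alpha_j=\alpha_j-\alpha_{j-1}$.

\begin{proposition}[Realization]\label{prop:realize}
Let $(\alpha,\beta,\tau)$ be a random triple with finitely many values. Here
$\alpha$ is a history of length $m$, $\beta\ge\alpha_m$ is a vector, and
$\tau\in T$. Put
\[
 q_j(e)=\Pp\{e\in P(\tau)\mid\alpha_1,\dots,\alpha_j\}.
\]
For every $\varepsilon>0$ there is a real family whose vector $a$ has the law of
$\beta$ and which satisfies
\begin{equation}\label{eq:realize}
 \E\osc_Tf_N\ge\E\sum_{j=1}^m\sum_{e\in P(\tau)}\dot\alpha_j(e)
 \Big(\sqrt{\log\frac1{q_j(e)}}-1\Big)-\varepsilon .
\end{equation}
\end{proposition}

\begin{proof}
Generate $\alpha_j$ from its conditional law given its predecessors, using
$B_j-B_{j-1}$ as the source of randomness. Generate $(\beta,\tau)$ in the same way
from $B_{m+1}-B_m$. Then $\Pp\{e\in P(\tau)\mid\B_j\}=q_j(e)$.

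For each $j$ and $e$, apply Lemma~\ref{lem:event} with $u=j$, $v=m+1$ and
$A=\{e\in P(\tau)\}$, separately on each level set of
$(\alpha_1,\dots,\alpha_j)$. Use the zero integrand where $q_j(e)=0$. Adding the
results over the level sets gives an elementary $h_{j,e}$ of energy at most one,
supported in $(j,m+1]$. The integrand
\[
 h_e=\sum_j\dot\alpha_j(e)h_{j,e}
\]
is elementary. By Minkowski's inequality, its norm in $L^2[0,m+1]$ is at most
$\alpha_m(e)\le\beta(e)$. Extend it to $(m+1,m+2]$ by the value
$(\beta(e)^2-\int_0^{m+1}h_e^2\,ds)^{1/2}$.

On a common grid, the processes $\sum_{e\in P(t)}\int_0^sh_e\,dB$ form a real
family with $a=\beta$ and $f(o)=0$. Hence
\[
 \E\osc_Tf_N\ge\E f_N(\tau)
 =\sum_{j,e}\E\Big[\dot\alpha_j(e)\ind_{\{e\in P(\tau)\}}\int h_{j,e}\,dB\Big].
\]
The last unit of time contributes nothing, because $\tau$ is
$\B_{m+1}$-measurable. Lemma~\ref{lem:event}, with sufficiently small errors, now
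gives \eqref{eq:realize}.
\end{proof}

\begin{remark}[Where the tree was used]
The integrands of different edges were chosen without regard to one another. On a
tree, every such choice defines a field on the vertices. A cycle would impose a
linear relation among them.
\end{remark}

\section{From random histories to a single rule}\label{sec:minimax}

For $\A\subset[0,\infty)^E$, let $V(\A)$ be the supremum of $\E\osc_Tf_N$ over real
families for which $a$ takes finitely many values, all in $\A$. Put
$V(\varnothing)=0$.

We first record a simple test. Given deterministic edge lengths, let $t_1$ be an
endpoint of a diameter. The one-step family $f_1(t)=\rho(t_1,t)\gamma_1$ has
exactly these edge lengths, and
\begin{equation}\label{eq:test}
 \osc_Tf_1=\Delta_\rho|\gamma_1| .
\end{equation}
In particular,
\begin{equation}\label{eq:length}
 \sum_{e\in P(t)}\beta(e)\le\sqrt{\pi/2}\;V(\A),
 \qquad\beta\in\A,\quad t\in T.
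\end{equation}

\subsection{A minimax argument at one level}

Call a history \emph{dyadic} if its coordinates lie in $\{0\}\cup2^\Z$. Say that
it is \emph{below $\A$} if its last term is dominated by an element of $\A$. A
\emph{table} $W$ assigns a number $W_e(\alpha_1,\dots,\alpha_j)\in(0,\infty)$ to
each edge and each dyadic history. Its cost is
\begin{equation}\label{eq:cost}
 \operatorname{cost}(W;\alpha,t)=\sum_{j,e}\dot\alpha_j(e)
 \Big[\ind_{\{e\in P(t)\}}\psi\big(W_e(\alpha_1,\dots,\alpha_j)\big)
      +W_e(\alpha_1,\dots,\alpha_j)\Big].
\end{equation}

\begin{lemma}[One table for all histories]\label{lem:table}
If $V(\A)\le s$, where $0<s<\infty$, then some table has cost at most $5s$ for
every dyadic history below $\A$ and every $t\in T$.
\end{lemma}

\begin{proof}
Consider first a finite nonempty set $\mathcal H$ of such histories. Repeating a
last term does not change the cost, so we may assume that they have a common
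length. The costs are finitely many convex functions of finitely many entries of
$W$. The minimax theorem gives
\begin{equation}\label{eq:minimax}
 \inf_W\max_{(\alpha,t)\in\mathcal H\times T}\operatorname{cost}(W;\alpha,t)
 =\sup\;\inf_W\E\operatorname{cost}(W;\alpha,\tau),
\end{equation}
where the supremum runs over all laws of $(\alpha,\tau)$ on $\mathcal H\times T$.

Fix such a law. For each history, select a vector $\beta\in\A$ that dominates it.
Use the entries $q_j(e)+\eta$ of Proposition~\ref{prop:realize} on initial
segments of positive probability, and let $\eta\downarrow0$. By the definition of
$q_j$ and by \eqref{eq:length},
\[
 R:=\E\sum_{j,e}\dot\alpha_j(e)q_j(e)
 =\E\sum_j\sum_{e\in P(\tau)}\dot\alpha_j(e)\le\sqrt{\pi/2}\;s .
\]
Moreover, $\psi(q+\eta)\le\sqrt{\log(1/q)}+1$ for $0<q\le1$. By
\eqref{eq:realize}, the terms of the cost that contain $\psi$ have total
expectation at most $V(\A)+2R$. The expectation of the remaining terms tends to
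$R$. Hence the common value in \eqref{eq:minimax} is at most
\[
 \big(1+3\sqrt{\pi/2}\big)s<5s .
\]

There are countably many dyadic histories. Exhaust those below $\A$ by finite
sets, choose a table for each set, and pass to a subsequence along which all
entries converge in $[0,\infty]$. An entry with $\dot\alpha_j(e)>0$, belonging to a
history below $\A$, stays away from $0$ and $\infty$, because the cost at $t=e^+$
is bounded. Entries of any other kind do not affect the costs in question and may
be set equal to $1$. The limiting table has the required property.
\end{proof}

\subsection{Passing through all levels}

\begin{proposition}[Pathwise domination]\label{prop:rule}
Suppose that $\Phi:[0,\infty)^E\to[0,\infty]$ satisfies $V(\{\Phi\le s\})\le s$ for
every $s>0$. Then there is a rule for which $\G_w\le40\,\Phi(a)$ always holds.
\end{proposition}

\begin{proof}
For $\ell\in\Z$, let $W^\ell$ be a table given by Lemma~\ref{lem:table} for
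$\A_\ell=\{\Phi\le2^\ell\}$ and $s=2^\ell$. Round each $a_j(e)$ down to
$\alpha_j(e)\in\{0\}\cup2^\Z$, so that $\alpha_j\le a_j\le2\alpha_j$.

If $\alpha_j\ne0$, let $\ell_j$ be the least $\ell$ for which
$(\alpha_1,\dots,\alpha_j)$ is below $\A_\ell$. By \eqref{eq:length}, the set of such
$\ell$ is bounded from below. Define
\[
 w_e(r)=W_e^{\ell_j}(\alpha_1,\dots,\alpha_j)
 \qquad\text{for }2\alpha_{j-1}(e)<r\le2\alpha_j(e).
\]
If no such $\ell$ exists, use the value $1$; in that case $\Phi(a)=\infty$. This is
a rule, since $a_j\le2\alpha_j$.

If $a=0$ or $\Phi(a)=\infty$, there is nothing to prove. Otherwise
\eqref{eq:length} gives $\Phi(a)>0$. The $\ell_j$ are nondecreasing, and
$2^{\ell_N}\le2\Phi(a)$. The steps with $\ell_j=\ell$ belong to one history below
$\A_\ell$, and all terms of \eqref{eq:cost} are nonnegative. For each $t$, these
steps therefore contribute at most $2\cdot5\cdot2^\ell$ to the path integral and
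the mass term together. Summing over $\ell\le\ell_N$ gives
$\G_w\le20\cdot2^{\ell_N}\le40\,\Phi(a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Assumption \eqref{eq:valid} implies $V(\{\Phi\le s\})\le s$, so
Proposition~\ref{prop:rule} bounds $\G_w$. Applying \eqref{eq:valid} to the family
in \eqref{eq:test} gives $c\sqrt p\,\Delta_\rho\le\Phi(a)$ for every vector $a$.
\end{proof}

\section{The upper bound for predictable weights}\label{sec:upper}

We use one result from \cite[Lemma~3.2]{BL}. If a single predictable Gaussian sum
$(g_j)$ in $X$ has square function at most $R$, then
\begin{equation}\label{eq:tail}
 \Pp\Big\{\max_j\norm{g_j}>x\Big\}\le2\exp\Big(-\frac{x^2}{2D^2R^2}\Big),
 \qquad x>0.
\end{equation}
For a sum that starts at step $i$, this also holds given $\F_{i-1}$, since
conditioning on an event in $\F_{i-1}$ preserves the assumptions.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
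Let $H_j$ be the quantity $\G_w+\sqrt p\,\Delta_\rho$ computed with $a_j$ in place
of $a$. It is $\F_{j-1}$-measurable and nondecreasing in $j$. We may assume that
$H=H_N$ belongs to $L^p$.

\emph{Cutting the edges into pieces.}
For $e\in E$ and $r\in2^\Z$, put
\[
 f_j^{e,r}=\sum_{i\le j}\ind_{\{r\le a_i(e)<2r\}}
 \big(A_i(e^+)-A_i(e^-)\big)\gamma_i,
 \qquad Z_{e,r}=\frac{\max_j\|f_j^{e,r}\|}{8Dr}.
\]
Each piece has square function at most $2r$. The pieces with $r\le a(e)$ add up to
$f_j(e^+)-f_j(e^-)$, and from now on we consider only these. For such a pair, set
\[
 \sigma_{e,r}=\min\{j:a_j(e)\ge r\},\qquad
 \bar w_{e,r}=\frac2r\int_{r/2}^rw_e(x)\,dx .
\]
The event $\{\sigma_{e,r}=i\}$ belongs to $\F_{i-1}$. On this event
$\bar w_{e,r}$ is $\F_{i-1}$-measurable, and the piece has no terms before step
$i$. By \eqref{eq:tail}, the conditional probability that $Z_{e,r}^2>u$ is then at
most $2e^{-8u}$. Hence
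\begin{equation}\label{eq:exp}
 \E\big[\exp(Z_{e,r}^2)\mid\F_{i-1}\big]\le2
 \qquad\text{on }\{\sigma_{e,r}=i\}.
\end{equation}

\emph{Grouping the pieces by their starting level.}
Let $I_\ell$ be the set of pairs with $2^{\ell-1}<H_{\sigma_{e,r}}\le2^\ell$. It is
empty unless $2^\ell<2H$. If $j$ is the last step with $H_j\le2^\ell$, every pair
in $I_\ell$ has $r\le a_j(e)$. Thus, for every $t$,
\begin{equation}\label{eq:group}
 \sum_{(e,r)\in I_\ell}r\bar w_{e,r}\le2^{\ell+1},\qquad
 \sum_{\substack{(e,r)\in I_\ell\\ e\in P(t)}}r\le R_\ell:=\frac{2^{\ell+1}}{\sqrt p}.
\end{equation}
Define
\[
 \xi_\ell=\frac1{R_\ell}\sum_{(e,r)\in I_\ell}r\bar w_{e,r}\exp(Z_{e,r}^2).
\]
On $\{\sigma_{e,r}=i\}$, membership in $I_\ell$ is decided by $\F_{i-1}$. Therefore
\eqref{eq:exp} and \eqref{eq:group} give
\begin{equation}\label{eq:xi}
 \E\xi_\ell\le2\sqrt p\;\Pp\{2H>2^\ell\}.
\end{equation}

\emph{The pathwise estimate.}
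Let $\varphi(x)=\sqrt{\log(1+x)}$. This function is increasing and concave, it
vanishes at zero, and $\varphi(x)\le\sqrt p\,x^{1/(2p)}$. For $z\ge0$ and $w>0$,
\[
 z\le\psi(w)+\varphi\big(w\exp(z^2)\big).
\]
Apply this to $Z_{e,r}$ and $\bar w_{e,r}$, multiply by $r$, and sum over the
pieces along $P(t)$. By convexity of $\psi$, the first terms add up to at most
$2\G_w$. By Jensen's inequality and \eqref{eq:group}, the second terms from
$I_\ell$ add up to at most
$R_\ell\varphi(\xi_\ell)\le2^{\ell+1}\xi_\ell^{1/(2p)}$. Consequently,
\begin{equation}\label{eq:pathwise}
 \max_j\osc_Tf_j\le32D\Big(H+\sum_\ell2^\ell\xi_\ell^{1/(2p)}\Big).
\end{equation}

\emph{Summing the levels.}
Put $\Xi=\sum_\ell2^{\ell p}\xi_\ell$. From \eqref{eq:xi} we get
$\E\Xi\le4\sqrt p\,\E(2H)^p\le4^p\E(2H)^p$. Also,
\[
 \sum_\ell2^\ell\xi_\ell^{1/(2p)}
 \le\Xi^{1/(2p)}\sum_{2^\ell<2H}2^{\ell/2}
 \le4\,(2H)^{1/2}\,\Xi^{1/(2p)} .
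\]
By Cauchy--Schwarz, the $L^p$ norm of this expression is at most
$16\norm H_{L^p}$. Inserting this in \eqref{eq:pathwise} proves \eqref{eq:upper}.
\end{proof}

\section{Stars and the smallest symmetric bound}\label{sec:star}

\subsection{Weights in the order of arrival}

Let the tree be a star with root $0$ and leaves $1,\dots,K$. After subtracting
$f(0)$, a family is a list of $K$ predictable Gaussian sums with square functions
$a(k)$. Its oscillation lies between their maximal norm and twice that norm. Put
\begin{equation}\label{eq:Lambda}
 \nu_a(r)=\#\{k:a(k)\ge r\},\qquad
 \Lambda_p(a)=\int_0^{\max_ka(k)}\sqrt{p+\log\nu_a(r)}\,dr .
\end{equation}

\begin{theorem}[Optimal symmetric maximal inequality]\label{thm:star}
Every family on a star satisfies
\begin{equation}\label{eq:star}
 \Big\|\max_j\osc_Tf_j\Big\|_{L^p}\le CD\norm{\Lambda_p(a)}_{L^p},\qquad p\ge1.
\end{equation}
Conversely, given $p\ge1$ and $x_1\ge\dots\ge x_K\ge0$, there is a real family
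whose vector $a$ is always a permutation of $x$ and for which
\[
 \norm{\osc_Tf_N}_{L^p}\ge c\Lambda_p(x).
\]
Hence every permutation-invariant $\Phi$ satisfying \eqref{eq:valid} is at least
$c\Lambda_p$ everywhere.
\end{theorem}

\begin{proof}
If $j$ is the first step with $a_j(k)\ge r$, put $w_k(r)=\nu_{a_j}(r)^{-2}$. These
weights are predictable. With ties broken arbitrarily, the $i$th index to reach
level $r$ receives weight at most $i^{-2}$. The mass term is therefore at most
$2\max_ka(k)$. Since $\psi(w_k(r))\le\sqrt{1+2\log\nu_a(r)}$,
Theorem~\ref{thm:main}(a) gives \eqref{eq:star}.

For the converse, assume $x_1>0$ and put $x_{K+1}=0$. Let $\sigma$ be a uniform
random permutation, and define
\[
 \beta(k)=x_{\sigma(k)},\qquad
 \alpha_j(k)=\min\{\beta(k),x_{K+1-j}\}\quad(0\le j\le K),\qquad
 \tau=\sigma^{-1}(1).
\]
At step $j=K+1-i$, the $i$ indices with $\sigma(k)\le i$ grow by $x_i-x_{i+1}$, and
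the others do not move. If this increment is positive, then $\tau$ is uniform on
these $i$ indices given $\alpha_1,\dots,\alpha_j$. Proposition~\ref{prop:realize}
with $\varepsilon=x_1$ produces a family with
\[
 \E\osc_Tf_N\ge J-2x_1,\qquad
 J=\sum_i(x_i-x_{i+1})\sqrt{\log i}=\int_0^{x_1}\sqrt{\log\nu_x(r)}\,dr .
\]
We have $\Lambda_p(x)\le J+\sqrt p\,x_1$, so this family suffices if
$J\ge4\sqrt p\,x_1$. Otherwise use the family in \eqref{eq:test}.
\end{proof}

For independent Gaussian variables with standard deviations
$(1+\log k)^{-1/2}$, Dudley's integral is the classical example of a bound that is
too large by $\log\log K$. Theorem~\ref{thm:star} shows that the integral is
attained once the same sizes can be distributed among the indices adaptively.

\subsection{The same bound for stochastic convolutions}

Let $\Psi_k(s)=\int_0^sS_k(s-u)g_k(u)\,dW_k(u)$, $s\le T_0$, be continuous versions
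of stochastic convolutions in $X$. The $S_k$ are deterministic contraction
semigroups, and the $W_k$ are cylindrical Brownian motions for a common
filtration. Assume that
$a(k)^2=\int_0^{T_0}\norm{g_k(u)}_\gamma^2\,du$ is finite almost surely. Then
\begin{equation}\label{eq:conv}
 \Big\|\max_{k\le K}\sup_{s\le T_0}\norm{\Psi_k(s)}\Big\|_{L^p}
 \le CD\norm{\Lambda_p(a)}_{L^p}.
\end{equation}
To see this, cut each integrand when its running square function reaches a power
of two, and use the weights in the order of arrival. The estimate of van Neerven
and Veraar \cite{NV}, in the form used in \cite[Section~8.2]{BL}, replaces the
right-hand side of \eqref{eq:tail} by $3\exp(-x^2/(4D^2R^2))$. It holds
conditionally at the starting time of each piece. The conditional tail of
$Z_{e,r}^2$ is then at most $3e^{-4u}$, so \eqref{eq:exp} remains true. The same
estimate shows that the pieces add up to $\Psi_k$ uniformly in probability. The
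rest of Section~\ref{sec:upper} applies with steps replaced by times.

\section{The cost of optimizing the measure afterwards}\label{sec:terminal}

Put
\[
 \Theta_p(a)=\inf_\mu\Gamma_\mu(\rho)+\sqrt p\,\Delta_\rho,
\]
where the infimum is over probability measures of full support on $T$. This
function is nondecreasing and positively homogeneous. It is therefore continuous
on the relative interior of each face of $[0,\infty)^E$, and so Borel. Let
$\kappa_p(T)$ be the least constant for which all real families on the tree
satisfy
\[
 \Big\|\max_j\osc_Tf_j\Big\|_{L^p}\le\kappa_p(T)\norm{\Theta_p(a)}_{L^p}.
\]

\begin{theorem}[Terminal optimization]\label{thm:terminal}
Let $n\ge2$, $p\ge1$ and $\lambda=1+(\log n)/p$.
\begin{enumerate}
\item[(a)] For the star with $n$ vertices, $\kappa_p(T)\asymp1+\log\lambda$.
\item[(b)] The maximum of $\kappa_p(T)$ over trees with $n$ vertices is
$\asymp\lambda^{1/3}$.
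\end{enumerate}
\end{theorem}

We use the usual packing estimate. If $J\ge2$ points have mutual distances at
least $2\delta$, their open balls of radius $\delta$ are disjoint, and one of them
has mass at most $1/J$. Thus
\begin{equation}\label{eq:packing}
 \inf_\mu\Gamma_\mu(\rho)\ge\delta\sqrt{\log J}.
\end{equation}

\subsection{Rearranging the logarithmic weights}

\begin{proof}[Proof of Theorem~\ref{thm:terminal}(a)]
Let $K=n-1$, and let $a^*$ be the decreasing rearrangement of $a$. Then
\[
 \Theta_p(a)\asymp\max_k\sqrt{p+\log k}\;a^*_k .
\]
The lower estimate follows from \eqref{eq:packing} and $\Delta_\rho\ge a_1^*$. For
the upper one, use the measure of \cite[Section~6.1]{BL} in the realized order.
The $k$th longest leaf receives mass $1/(2k(k+1))$, and the root receives the
rest. The ball around that leaf has mass at least $1/2$ from radius $a_k^*$ on.

The functional $\Lambda_p$ is nondecreasing, homogeneous and symmetric. The two
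parts of Theorem~\ref{thm:star} therefore give $\kappa_p(T)\asymp\Lambda_p(x)$,
where $x_k=(p+\log k)^{-1/2}$. The interval $(0,x_K]$ contributes exactly $1$ to
$\Lambda_p(x)$. For $x_K<r\le x_1$ we have
$\nu_x(r)=\lfloor\exp(r^{-2}-p)\rfloor$, so $p+\log\nu_x(r)\asymp r^{-2}$. Hence
\[
 \Lambda_p(x)\asymp1+\log(x_1/x_K)\asymp1+\log\lambda .\qedhere
\]
\end{proof}

In particular, \eqref{eq:CvW} cannot be evaluated at $a^*$ with a constant
independent of the number of processes.

\subsection{Weights for an arbitrary tree}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:terminal}(b)]
First consider a real family with $\Theta_p(a)\le1$ on every outcome. Then
$\Delta_\rho\le p^{-1/2}$. Put
\[
 L=\log n,\qquad\delta=\lambda^{-1/3}p^{-1/2},\qquad
 Q=(2+L)\exp(\delta^{-2}).
\]
Let $n(v)$ be the number of descendants of a vertex $v$, including $v$.

Call an edge $e$ \emph{heavy at step $j$} if $\rho_j(e^-,t)>\delta$ for some $t$
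with $e\in P(t)$. Call it \emph{light} otherwise. The heavy edges, together with
the root, form a subtree that grows with $j$. Define predictable weights by
\begin{equation}\label{eq:treeweights}
 w_e(r)=\frac1Q\prod_{\substack{g\in P(e^+)\\ g\text{ light at step }j}}
 \frac{n(g^+)}{n(g^-)},\qquad a_{j-1}(e)<r\le a_j(e).
\end{equation}

\emph{The path term.}
Fix $t$ and $g\in P(t)$. While $g$ is light, the path from $g^-$ to $t$ acquires a
total length of at most $\delta$. Exchanging the order of summation gives
\[
 \sum_{e\in P(t)}\int_0^{a(e)}\log\frac1{Qw_e(r)}\,dr
 \le\delta\sum_{g\in P(t)}\log\frac{n(g^-)}{n(g^+)}\le\delta L .
\]
Since $\psi(w)^2\le\log(2/w)$ for $w\le1$, Cauchy--Schwarz bounds the square of
the path term by
\[
 \Delta_\rho\big(\Delta_\rho\log(2Q)+\delta L\big)
 \le\frac{\log(4+2L)}p+\frac1{p\delta^2}+\frac{\delta L}{\sqrt p}
 \le C\lambda^{2/3}.
\]
For the first summand we used $4+2L\le4p\lambda$.

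\emph{The mass term.}
Let $S$ be the heavy subtree at step $N$. It is the union of $J$ maximal paths from
the root, where $J=1$ if $S=\{o\}$. Below the last edge $e$ of each path there is a
point at distance more than $\delta$ from $e^-$. These points have mutual distances
greater than $2\delta$. Hence \eqref{eq:packing} gives $J\le\exp(\delta^{-2})$. The
edges of $S$ have total length at most $J$ and contribute at most $J/Q$ to the mass
term.

An edge $e$ outside $S$ is light at every step. If $v$ is its last ancestor in
$S$, all edges between $v$ and $e^+$ are always light, so
$w_e(r)\le n(e^+)/(Qn(v))$. Let $U_v$ be the set of vertices outside $S$ whose last
ancestor in $S$ is $v$. The edges with $e^+\in U_v$ contribute at most
\[
 \frac1{Qn(v)}\sum_{e^+\in U_v}a(e)n(e^+)
 =\frac1{Qn(v)}\sum_{t\in U_v}\rho(v,t)\le\frac{|U_v|}{Qn(v)} .
\]
If $v$ has a child $v'$ in $S$, then
\[
 \frac{|U_v|}{n(v)}\le1-\frac{n(v')}{n(v)}\le\log\frac{n(v)}{n(v')} .
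\]
The ratios $|U_v|/n(v)$ therefore add up to at most $1+L$ along each of the $J$
paths. The whole mass term is at most $J(2+L)/Q\le1$.

\emph{Removing the normalization.}
Theorem~\ref{thm:main}(a) with exponent $1$ now gives
$\E\osc_Tf_N\le C_1\lambda^{1/3}$, with $C_1$ numerical. By homogeneity,
$\Phi=C_1\lambda^{1/3}\Theta_p$ satisfies the assumption of
Proposition~\ref{prop:rule}. So some rule gives
$\G_w\le40C_1\lambda^{1/3}\Theta_p(a)$ for all families. A second application of
Theorem~\ref{thm:main}(a), with exponent $p$, proves
$\kappa_p(T)\le C\lambda^{1/3}$.
\end{proof}

\subsection{A tree that attains the exponent one third}

The example follows the best child at each step, as does the one in
\cite[Appendix~A]{BL}. Here the branching is chosen so that the entropy of one
generation balances the height of the tree.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:terminal}(b)]
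If $\lambda$ is bounded by a numerical constant, part (a) suffices. Otherwise let
$h\ge1$ be the largest integer with $2^{\lceil p\rceil h^3+1}\le n$. Then
$h\asymp\lambda^{1/3}$. Take the complete tree of height $h$ with branching number
$b=2^{\lceil p\rceil h^2}$. It has at most $n$ vertices. Attach the missing ones to
the root, by edges that receive no noise.

Start from $v_0=o$. At step $j\le h$, give the $b$ edges from $v_{j-1}$ to its
children independent standard Gaussian increments, and give all other edges
increment zero. Let $v_j$ be the child with the largest increment. This defines a
real family with $N=h$ and $f(o)=0$, and
\begin{equation}\label{eq:large}
 \E\osc_Tf_N\ge\E f_N(v_h)\ge ch\sqrt{\log b}\ge c\sqrt p\,h^2 .
\end{equation}

On every outcome, $\rho$ has $hb+1$ classes of points at mutual distance zero. The
vertices $v_0,\dots,v_h$ form a path with unit steps, every point is within
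distance one of this path, and $\Delta_\rho\le h+1$. Let $\mu$ spread half of its
mass evenly over the classes, uniformly within each, and half evenly over
$v_0,\dots,v_h$.

Every ball has mass at least $1/(2(hb+1))$. A ball of radius $r\in[1,h+1]$ contains
at least $\lfloor r\rfloor\ge r/2$ of the vertices $v_i$. Thus
\[
 \Gamma_\mu(\rho)\le\sqrt{\log\big(2e(hb+1)\big)}
 +\int_0^{h+1}\sqrt{\log\frac{4e(h+1)}r}\,dr\le C\sqrt p\,h .
\]
It follows that $\Theta_p(a)\le C\sqrt p\,h$. Comparison with \eqref{eq:large} gives
$\kappa_p(T)\ge ch$.
\end{proof}

\section{What is settled, and what remains open}

On a fixed finite tree, Theorem~\ref{thm:main} reduces the validity of
\eqref{eq:valid}, up to constants, to a deterministic problem about assigning
weights to growing edges. The optimality concerns inequalities that hold for all
families. It does not say that \eqref{eq:upper} can be reversed for each
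individual family, because the edge lengths do not record the correlations between
edges.

We have not characterized the admissible functions of the full metric $d$. The
pairs of parameters then form a complete graph, and Proposition~\ref{prop:realize}
would have to respect all of its cycles. The functional $\G_w$ is not claimed to
improve \eqref{eq:BL} when $d$ is much smaller than $\rho$.

\roadmap{\textbf{Summary.}
The right weight for a new piece of an edge is the conditional probability that
the edge leads to the vertex of interest. A martingale can always gain the square
root of the logarithm of its inverse, up to constants, and it cannot gain more.
This is why predictable weights account for all bounds in the realized path metric
of a tree.}

\appendix
\section{Why two simpler choices of weights fail}

Both examples use a star with $K$ leaves, $p=1$ and a trivial $\F_0$.

First, a fixed measure can be far from optimal. Use the first innovation to select
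a uniform leaf $\tau$. At the second step, give a standard Gaussian increment to
that leaf alone. Then $\Lambda_1(a)=1$. For every fixed $\mu$, convexity of
$x\mapsto\sqrt{\log(e/x)}$ on $(0,1]$ gives
\[
 \E\Gamma_\mu(d)\ge\E\sqrt{\log\frac e{\mu(\tau)}}\ge\sqrt{\log(eK)} .
\]
So \eqref{eq:star} can improve the best instance of \eqref{eq:BL} by a factor of
order $\sqrt{\log K}$.

Second, the mass term cannot be replaced by the requirement that the weights used
at each step sum to one. Give leaf $k$ a standard Gaussian increment at step $k$,
and assign weight one to it at that step. The path term and the diameter are
bounded, while the expected oscillation is of order $\sqrt{\log K}$.

\end{document}
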